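# Generalized Minimax Regret Shortest Paths in Acyclic Networks: Hardness below 3/2 and a Quasi-Polynomial Algorithm below 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the shortest path problem in an acyclic network whose arc costs are described by a belief function with arbitrarily many focal sets, each a Cartesian product of intervals. Paths are compared by Yager's generalized minimax regret criterion, for which the midpoint method is a 2-approximation. We show that the factor 2 can be beaten: for an absolute, though extremely small, constant $\delta>0$, a deterministic quasi-polynomial algorithm has ratio $2-\delta$. We also show that every constant ratio below $3/2$ is NP-hard to achieve. Hence, unless NP has quasi-polynomial algorithms, the quasi-polynomial approximation threshold of the problem lies in $[3/2,2)$.

**Keywords:** Minimax regret · Belief functions · Shortest path · Approximation algorithms · Hardness of approximation.

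## 1 Introduction

When costs are only known to lie in intervals, the minimax regret criterion selects a solution whose worst loss against hindsight is smallest. The resulting shortest path problem is NP-hard [2]. Solving the nominal problem at the midpoints of the intervals gives a 2-approximation, for paths as well as for general linear objectives [7,9].

Evidence about costs often amounts to many interval descriptions with different degrees of support. It is then represented by a belief function whose focal sets are boxes, and Yager's criterion [16] averages the maximum regrets over these boxes. Vu, Afifi, Lefèvre and Pichon [15] proved that the midpoint guarantee extends to this model, whatever the number of focal sets. They left the study of specific combinatorial problems open. Two questions arise. Can the structure of a problem be used to beat the factor 2, again whatever the number of focal sets? If so, can the ratio be brought close to 1?

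Earlier work does not answer these questions for paths. Chassein and Goerigk [5] aggregate maximum regrets over nested boxes and prove NP-hardness for shortest paths. For a single box, Kasperski and Zieliński [11] recently obtained inapproximability bounds for three other problems. These are $4/3$ for assignment and about $1.029$ for linear programming, both under the Unique Games Conjecture, and about $1.0026$ for spanning trees. We know of no ratio below 2, and no constant inapproximability bound, for paths with an unbounded number of boxes.

This paper answers both questions for acyclic networks, allowing quasi-polynomial time. Ratios below $3/2$ are NP-hard to achieve (Theorem 1), while a ratio $2-\delta$ is achievable (Theorem 2). The constant $\delta$ is far too small to matter in practice. Its significance is that the factor 2 is not an NP-hardness threshold here, unless NP has quasi-polynomial algorithms. The main difficulty is that a single path must serve all focal sets at once, so an algorithm cannot afford to guess or store information about each of them along the path.

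Several tools come from earlier work. The reduction combines set systems in the style of Lund and Yannakakis [12] with the recursive substitution of arcs used for robust paths in [10,3]. The algorithm uses the fractional regret of Mastin, Jaillet and Chin [13], the round-or-cut scheme [4], and recursion on middle vertices as in [6]. Its new ingredients are Propositions 2–4.

Section 2 recalls belief functions and Section 3 formulates the problem. Section 4 proves the lower bound and Section 5 gives the algorithm. Section 6 concludes.

## 2 Belief function theory

Let $\Omega\subseteq\mathbb R^n$ be the set of possible cost vectors, called scenarios. A mass function $m$ assigns positive masses, summing to 1, to finitely many subsets $F_1,\dots,F_K$ of $\Omega$, its focal sets. The mass $m(F_r)$ measures the support for the statement that the true scenario lies in $F_r$, and for nothing more precise. The associated belief function is $Bel(A)=\sum_{F_r\subseteq A}m(F_r)$.

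Throughout, each focal set is a box $F_r=\times_e[l^r_e,u^r_e]$. Bounds and masses are rational and listed explicitly, and $L$ is the length of the input. If a quantity $f_r$ is defined for each focal set, we write $\overline f=\sum_r m(F_r)f_r$.

## 3 Problem Formulation

Let $G$ be an acyclic directed graph with $n$ arcs, source $s$ and sink $t$, in which every arc lies on an $s$–$t$ path. Let $\mathcal X$ be the set of $s$–$t$ paths. We identify a path with its arc set and with its incidence vector. The convex hull $\mathcal P$ of $\mathcal X$ is the set of unit $s$–$t$ flows. We write $a(Y)=\sum_{e\in Y}a_e$ for a set $Y$ of arcs, and $a\circ b$ for the coordinatewise product.

### 3.1 The generalized minimax regret criterion

Put $val^*(c)=\min_{z\in\mathcal X}c^Tz$. The maximum regret of a path $x$ over $F_r$ is $R_r(x)=\max_{c\in F_r}(c^Tx-val^*(c))$. The problem is

$$OPT=\min_{x\in\mathcal X}\overline R(x)=\min_{x\in\mathcal X}\sum_{r=1}^K m(F_r)R_r(x).\tag{GMR}$$

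### 3.2 The regret of a flow

Fix one box, drop the index $r$, and let $w=u-l$. For $p\in\mathcal P$ define

$$c^p=l+w\circ p,\qquad val(p)=val^*(c^p),\qquad R(p)=u^Tp-val(p).$$

For a path $x$, the scenario $c^x$ maximizes $c^T(x-z)$ for every path $z$, so this definition extends the maximum regret. We have $R(p)=D(p)+S(p)$, where

$$D(p)=\sum_e w_ep_e(1-p_e)\ge0,\qquad S(p)=(c^p)^Tp-val(p)\ge0 .$$

When $p$ is fixed we write $D$ and $S$. A subscript restricts the sum $D$ to the arcs whose flow satisfies a condition, as in $D_{>1-\zeta}$ or $D_{[\zeta,1-\zeta]}$.

A *minorant* of a function on $\mathcal X$ is an affine function that does not exceed it on $\mathcal X$. If $z$ is a shortest path under $c^p$, then

$$a^0(x)=u^Tx-(c^x)^Tz\ \text{ is a minorant of } R,\qquad a^0(p)=R(p).\tag{1}$$

In the other direction, every path $x$ satisfies $val(x)\ge val(p)-\sum_{e\notin x}w_ep_e$. Thus

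$$R(x)\le U_p(x):=u^Tx-val(p)+\sum_ew_ep_e(1-x_e),\qquad U_p(p)=R(p)+D(p).\tag{2}$$

Minimizing the affine function $\overline U_p$ over $\mathcal X$ therefore gives a path $y$ with $\overline R(y)\le\overline R(p)+\overline D(p)$.

To *normalize at* a scenario $c$ means to subtract $\pi(\mathrm{head}\,e)-\pi(\mathrm{tail}\,e)$ from the cost of each arc $e$ in all scenarios, where $\pi$ is the distance from $s$ under $c$. This leaves $R$, $D$ and $S$ unchanged. Afterwards $c\ge0$, and $c$ vanishes on its shortest paths.

## 4 When the ratio is below 3/2

**Theorem 1.** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish acyclic instances of (GMR) with $OPT\le2$ from those with $OPT\ge3-\varepsilon$, when $K$ is part of the input. This holds even if all masses are equal and every interval is $[0,1]$ or one of the points $0,1,7$.*

Since $\overline R$ can be evaluated in polynomial time, every constant ratio below $3/2$ is NP-hard to achieve. We first establish a statement about colored networks.

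**Proposition 1.** *Consider acyclic networks whose arcs are colored with $K\ge2$ colors and whose source–sink paths all have exactly $K$ arcs. For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish whether some path uses all colors or every path uses at most $\varepsilon K$ colors.*

*Proof.* An instance of Label Cover is a bipartite graph $(V,V',\mathcal E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in\mathcal E$. A labeling satisfies $e=(v,v')$ if $\pi_e$ sends the label of $v$ to that of $v'$. For every $\eta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\eta$ of them [1,14]. Take $B=\lceil2/\varepsilon\rceil$ and $\eta=1/(2B^2)$.

We first build a network $H_1$. Its colors are the pairs $(e,f)$ with $e\in\mathcal E$ and $f:\Sigma\to\{0,1\}$. Label $a$ at $v\in V$ owns the colors with $v\in e$ and $f(\pi_e(a))=0$. Label $b$ at $v'\in V'$ owns those with $v'\in e$ and $f(b)=1$. Represent each label of each vertex by a path with one arc for each color it owns. Join the labels of a vertex in parallel, and the vertices in series.

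Paths of $H_1$ correspond to labelings, and each has as many arcs as there are colors. A labeling satisfying all edges uses each color once.

In the negative case, consider at most $B$ paths. They give each vertex a list of at most $B$ labels. For at least half of the edges $e=(v,v')$, the image under $\pi_e$ of the list of $v$ is disjoint from the list of $v'$. Otherwise, random labels from the lists would satisfy more than a fraction $\eta$ of the edges in expectation. For such an edge, the color $(e,f)$ is unused whenever $f$ is 1 on the first set and 0 on the second. Hence the paths miss at least a fraction $\alpha=4^{-B}/2$ of the colors.

Let $H_0$ be a single arc. Obtain $H_{d+1}$ from $H_1$ by replacing each arc, say of color $a$, by a copy of $H_d$ whose colors $b$ are renamed $(a,b)$. Paths still have as many arcs as there are colors, and in the positive case some path uses them all.

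In the negative case, any $j$ paths of $H_d$ use at most a fraction $(1-\alpha)^d+j/B$ of the colors. This is clear if $d=0$ or $j>B$. For the induction step, project $j\le B$ paths of $H_{d+1}$ to $H_1$, and let $h_a$ count their traversals of color $a$. The $h_a$ have average $j$, and at least a fraction $\alpha$ of them vanish. The fraction of the colors $(a,\cdot)$ used is zero if $h_a=0$, and at most $(1-\alpha)^d+h_a/B$ otherwise. Averaging over $a$ proves the claim.

Finally, take $j=1$ and a constant $d$ with $(1-\alpha)^d\le\varepsilon/2$. □

*Proof (of Theorem 1).* Let $H$ be a network from Proposition 1, with source $s_H$ and sink $t$. Add a new source $s$ and the arc $(s,s_H)$. Replace each arc $e=(v,v')$ of $H$ by a path $v,e^-,e^+,v'$. Fix a topological order in which each pair $e^-,e^+$ is consecutive. If $e_1,\dots,e_k$ are the arcs of color $r$ in this order, add the *private arcs* of $r$:

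$$(s,e_1^-),\ (e_1^+,e_2^-),\ \dots,\ (e_k^+,t),\quad\text{and}\quad(s,t).$$

The network remains acyclic. The box $F_r$ has mass $1/K$ and is defined as follows.

- For each $e=(v,v')$ of color $r$, the arc $(e^-,e^+)$ has interval $[0,1]$ and $(e^+,v')$ costs 1.
- The arc $(s,s_H)$ and the private arc $(s,t)$ of $r$ cost 1.
- Private arcs of other colors cost 7, and all remaining arcs cost 0.

In every scenario $val^*\le1$. A path containing a private arc therefore has $\overline R\ge6(K-1)/K\ge3$.

Any other path $x$ corresponds to a path of $H$, say with $h_r$ arcs of color $r$. Its upper cost in $F_r$ is $1+2h_r$. Under $c^x$, the only candidate for a path of cost zero is $s,e_1^-,e_1^+,\dots,e_k^+,t$, and it costs $h_r$. Hence $R_r(x)=1+2h_r-\min\{h_r,1\}$. Since $\sum_rh_r=K$,

$$\overline R(x)=3-\frac{\text{number of colors used by }x}{K}.$$

The theorem follows from Proposition 1. □

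## 5 Beyond the midpoint scenario

**Theorem 2.** *There is an absolute constant $\delta>0$ and a deterministic algorithm with the following property. Given an acyclic network and any number of box focal sets, it finds in time $n^{O(\log n)}\,\mathrm{poly}(L)$ a path $y$ with $\overline R(y)\le(2-\delta)OPT$.*

We subdivide arcs, keeping the original interval on one piece and giving the others cost zero. In this way we may assume that vertices have *positions* $1,\dots,N$, with $s$ at position 1 and $t$ at position $N$, and that every arc goes from some position $i$ to $i+1$. These arcs form *layer* $i$. We take $N=O(n)$ with $N+1$ a power of 2.

The plan is as follows. Given any flow $p$, we compute a path $y$ and a minorant $a$ of $\overline R$ with $\overline R(y)\le(2-2\delta)a(p)$. Then either $y$ is good enough, or $a$ separates $p$ from the optimal paths. By (1) and (2), this is difficult only when $\overline D$ is almost all of $\overline R(p)$. We treat separately the parts of $\overline D$ due to large, intermediate and small flow values.

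In the next three subsections, a rational $p\in\mathcal P$ is fixed. Polynomial time refers to $L$ and the encoding length of $p$.

### 5.1 When flow values are close to 1

Such arcs can be made compulsory at little cost.

**Proposition 2.** *For rational $\zeta\in(0,1/4]$, one can find in polynomial time a path $y$ with*

$$\overline R(y)\le(1+12\zeta)\overline R(p)+\overline D-\overline D_{>1-\zeta}.$$

*Proof.* Call $e$ heavy if $p_e>1-\zeta$. Heavy arcs lie in distinct layers. A random path with mean $p$ contains any two of them with probability at least $1-2\zeta$. Conditioning on this event gives a unit flow between consecutive heavy arcs that is at most $p/(1-2\zeta)$. The same holds before the first heavy arc and after the last.

Hence linear programming finds $p'\in\mathcal P$, equal to 1 on heavy arcs, such that $p=(1-2\zeta)p'+2\zeta p''$ for some $p''\in\mathcal P$. Then $p'-p=\theta(p-p'')$ with $\theta=2\zeta/(1-2\zeta)\le4\zeta$, so

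$$-4\zeta(1-p_e)\le p'_e-p_e\le4\zeta p_e .$$

For each box, $R(p)\ge u^T(p-p'')$, and so $u^T(p'-p)\le4\zeta R(p)$. Also $val(p')\ge val(p)-\sum_ew_e(p_e-p'_e)_+$. Therefore

$$R(p')+D(p')\le(1+4\zeta)R(p)+D+\sum_ew_e\big[(p_e-p'_e)_++p'_e(1-p'_e)-p_e(1-p_e)\big].$$

On heavy arcs the bracket equals $-p_e(1-p_e)$. Elsewhere, by concavity, it is at most $(p_e-p'_e)_++(1-2p_e)(p'_e-p_e)\le8\zeta p_e(1-p_e)$. Use $D\le R(p)$, average over the boxes, and apply (2) at $p'$. □

### 5.2 When flow values are intermediate

Here we strengthen the lower bound.

**Proposition 3.** *For every fixed rational $\zeta\in(0,1/4]$ there is a constant $C$ with the following property. For each box, one can compute in polynomial time a minorant $a^1$ of $R$ with*

$$D_{[\zeta,1-\zeta]}\le\zeta D+S+C\,(a^1(p)-D).$$

*Its coefficients have absolute value at most $2^{\mathrm{poly}(L)}$, independently of $p$.*

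*Proof.* If $D=0$, take $a^1=a^0$. Otherwise, put $S_x=(c^x)^Tp-val(x)\ge0$ for each path $x$. Then

$$R(x)=\big[u^Tx-(c^x)^Tp\big]+S_x,\tag{3}$$

and the bracket is affine in $x$, with value $D$ at $p$. We construct two tractable lower bounds on $S_x$ and show that they cannot both be small on average. Probabilities and expectations refer to an *arbitrary* random path $x$ with mean $p$.

Let $\beta=\zeta^2/4$, and fix $\xi\le\zeta\beta/240$ with $1/\xi$ an integer. For the numbers $\varepsilon=\xi^{4^j}$, $0\le j<1/\xi$, the intervals $[\varepsilon^4,\varepsilon)$ are disjoint. We can therefore choose one of them with $D_{[\varepsilon^4,\varepsilon)}\le\xi D$. Set $\gamma=\varepsilon^3$ and $\rho=\varepsilon^5$.

Call $e$ a *hub* if $p_e\ge\varepsilon$, and let $A=\{e:p_e>1-\varepsilon/2\}$. Normalize at $c^p$, so that $c^p\ge0$ and $(c^p)^Tp=S$. Define $k_e=u_e$ and $w^*_e=0$ on $A$, and $k_e=l_e$ and $w^*_e=w_e$ elsewhere. For every path $x$,

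$$c^x_e=k_e+w^*_ex_e-w_e\,\mathbf 1[e\in A\setminus x].\tag{4}$$

*Step 1: marking hubs.* Write $v\leadsto v'$ if $v=v'$ or some unit $v$–$v'$ flow is at most $p/\gamma$. Fix one such flow for each such pair. For every hub $e$ we have $s\leadsto\mathrm{tail}\,e$ and $\mathrm{head}\,e\leadsto t$. If $e$ precedes $f$ and $\Pr(e,f\in x)\ge\gamma$, then $\mathrm{head}\,e\leadsto\mathrm{tail}\,f$.

Scan a path from left to right, starting with $v=s$. On meeting a hub $f$ with $v\leadsto\mathrm{tail}\,f$, mark it and set $v=\mathrm{head}\,f$. The maximal unmarked subpaths are called *gaps*. The ends of a gap $\kappa$ are related by $\leadsto$. Let $q_\kappa$ be the corresponding flow and $J_\kappa$ the set of layers of $\kappa$.

We claim that arcs of $A$ on a path are always marked, and that every hub $f$ satisfies

$$\Pr(f\in x\text{ and }f\text{ is unmarked})\le2\varepsilon^2.\tag{5}$$

Let $B_f$ be the set of hubs $e$ in earlier layers with $\mathrm{head}\,e\not\leadsto\mathrm{tail}\,f$. A path on which $f$ is unmarked meets $B_f$. If $f\in A$, then $B_f$ is empty, because $\Pr(e,f\in x)\ge\varepsilon/2\ge\gamma$ for every hub $e$.

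In general, scan $B_f$ by layers, and call $e$ a root unless $\mathrm{head}\,e'\leadsto\mathrm{tail}\,e$ for an earlier root $e'$. Two roots occur together with probability less than $\gamma$. There are fewer than $2/\varepsilon$ roots, since inclusion–exclusion applied to $2/\varepsilon$ of them would give $1\ge2-2\varepsilon$.

For each root $e'$, the max-flow min-cut theorem gives a vertex set that contains $\mathrm{head}\,e'$, excludes $\mathrm{tail}\,f$, and has outgoing $p$-flow less than $\gamma$. This set contains both ends of every hub $e$ with $\mathrm{head}\,e'\leadsto\mathrm{tail}\,e$. A path meeting $B_f$ and containing $f$ must therefore leave one of these sets. This has probability at most $2\gamma/\varepsilon$, proving (5).

Hubs outside $A$ have $p_e(1-p_e)\ge\varepsilon/4$, so their total $w$-weight is at most $4D/\varepsilon$. By (5), the expected $w$-weight of the unmarked hubs of $x$ is at most $8\varepsilon D$.

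*Step 2: the first bound.* Replace each gap $\kappa$ of a path $x$ by $q_\kappa$. This gives $q\in\mathcal P$ with $\gamma q\le p$. Since $p-\gamma q$ is a flow of value $1-\gamma$,

$$S_x\ge\gamma\big((c^x)^Tq-val(x)\big)\ge\gamma\,(c^x)^T(q-p).$$

By (4), it follows that

$$h_1(x):=k^Tq+w^*(\text{marked arcs of }x)-w(A\setminus x)-(c^x)^Tp\ \le\ S_x/\gamma .$$

Call $k(\kappa)-k^Tq_\kappa$ the *excess* of $\kappa$, so that $k^Tq$ is $k^Tx$ minus the sum of the excesses. For a set $J$ of layers, let $M(J)$ be the sum of $w^*_ep_e$ over their arcs. We have $k\le c^p$ outside $A$, and $k\ge-w^*\circ p$ everywhere. Hence the excess of $\kappa$ is at most $c^p(\kappa)+M(J_\kappa)$.

Let $\chi(\kappa)$ be the excess truncated to $[0,M(J_\kappa)]$, and let $Q=\mathbb E\sum_\kappa\chi(\kappa)$. The expected sum of the excesses is at most $Q+S$. Using Step 1,

$$\begin{aligned}\mathbb Eh_1&\ge D_{[\varepsilon,1-\varepsilon/2]}-8\varepsilon D-\sum_{e\in A}w_e(1-p_e)^2-\sum_{p_e<\varepsilon}w_ep_e^2-S-Q\\&\ge D_{[\varepsilon,1-\varepsilon/2]}-10\varepsilon D-S-Q.\end{aligned}\tag{6}$$

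*Step 3: the second bound.* Let $\tilde w_e=w^*_e\min\{1,p_e/\gamma\}$. Represent the layers by consecutive real intervals, giving each the length $\tilde w(\text{layer})+D/N$. The total length $\mu$ is at most $D+2D/(\varepsilon\gamma)$, so $\rho\mu\le3\varepsilon D$.

A *range* $J$ is a nonempty set of consecutive layers. Its length satisfies $|J|\ge M(J)$. Let $J^+$ consist of the layers lying entirely within distance $\rho|J|$ of $J$. Consider signed vectors $g$ that are supported on $J^+$, conserve flow at every vertex, and satisfy

$$-\min\{1,p_e/\gamma\}\le g_e\le p_e/\rho^4\ \text{ for all }e,\qquad g_e\le0\ \text{ on }A.\tag{7}$$

Define $\varphi(J)=\min\{|J|,\max_gk^Tg\}\ge0$. It can be computed by linear programming.

Fix a path $x$, and let $\hat c\ge0$ be the result of normalizing $c^x$ at itself, so that $\hat c^Tp=S_x$. Let $\kappa$ be a gap with range $J$. For $g$ as above we have $(c^x)^Tg=\hat c^Tg$, so (4) and (7) give

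$$\varphi(J)\le\rho^{-4}\sum_{e\text{ in }J^+}\hat c_ep_e+\tilde w(\kappa)+2\rho|J| .\tag{8}$$

Discard each gap whose range is contained in $J_{\kappa'}^+$ for another gap $\kappa'$. The discarded ranges have total length at most $2\rho\mu$. A layer lies in $J_\kappa^+$ for at most three remaining gaps: one containing it and one on each side. Indeed, of two such gaps on the same side, the nearer would have been discarded. Summing (8) over the remaining gaps, and using $\varphi(J)\le|J|$ for the others, we obtain

$$h_2(x):=\sum_\kappa\big(\varphi(J_\kappa)-\tilde w(\kappa)\big)-12\varepsilon D\ \le\ 3\rho^{-4}S_x .$$

In $\mathbb E\sum_\kappa\tilde w(\kappa)$, hubs contribute at most $8\varepsilon D$. Arcs with $p_e\in[\varepsilon^4,\varepsilon)$ contribute at most $2\xi D$, and the others at most $2\varepsilon D$. Thus

$$\Psi:=\mathbb E\sum_\kappa\varphi(J_\kappa)\le\mathbb Eh_2+24\xi D.\tag{9}$$

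*Step 4: bounding $Q$ by $\Psi$.* Let $\nu(J)$ be the probability that some gap has range $J$. For a family $\mathcal J$ of ranges, let $Q(\mathcal J)$ be the contribution to $Q$ of the gaps with range in $\mathcal J$.

Suppose that all members of $\mathcal J$ lie in $J^+$, and that the members containing any given layer have total $\nu$-mass at most $\pi$, where $\pi\ge\rho^4$. Then

$$\varphi(J)\ge Q(\mathcal J)/(2\pi).\tag{10}$$

To see this, take $g=\pi^{-1}\mathbb E\sum(\kappa-q_\kappa)$, summing over the gaps with positive excess and range in $\mathcal J$. This vector satisfies (7), since gaps avoid $A$, and $k^Tg\ge Q(\mathcal J)/\pi$. Moreover $Q(\mathcal J)\le\pi M(J^+)\le2\pi|J|$.

We distinguish three types of ranges, of which the first two may overlap.

(i) A range $J'$ has type 1 if $\sum_{J\supseteq J'}\nu(J)\ge\beta$. Apply (10) with $\pi=1$ to the subranges of each $J$, multiply by $\nu(J)$, and sum. This gives $Q(\text{type 1})\le2\Psi/\beta$.

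(ii) Put two ranges in the same class if their lengths lie in the same interval $[2^i,2^{i+1})$ and their corresponding ends lie in the same intervals of the grid $\rho2^i\mathbb Z$. A range has type 2 if its class has total $\nu$-mass $\pi\ge\rho^4$. All members of a class lie in $J^+$ for each member $J$. Multiplying (10) by $\nu(J)$ and summing gives $Q(\text{type 2})\le2\Psi$.

(iii) The other ranges have type 3. The *core* of $J$ is obtained by removing length $\rho|J|$ from each end. Fix a real point, consider the type 3 ranges whose cores contain it, and let $J_0$ be a shortest one. Those of length at least $|J_0|/\rho$ contain $J_0$, so their mass is less than $\beta$. The rest involve at most $1/\rho$ values of $i$, with at most $(3/\rho)^2$ classes for each. Their mass is thus at most $9\rho\le\beta$. Hence cores of type 3 cover each point with mass at most $2\beta$.

We have $Q(\text{type 3})\le\sum_{J\text{ of type 3}}\nu(J)M(J)$. Spread $M$ uniformly within each layer, so that its density is at most 1. The parts outside the cores then contribute at most $2\rho\mu\le6\varepsilon D$.

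Within the cores, an arc with $p_e\le1-\zeta$ contributes at most $2\beta w_ep_e\le(\zeta/2)w_ep_e(1-p_e)$. Arcs of $A$ contribute nothing. For any other arc, (5) shows that its layer lies in a gap with probability at most $1-p_e+2\varepsilon^2$. These arcs contribute at most $D_{(1-\zeta,1-\varepsilon/2]}+8\varepsilon D$. Altogether,

$$Q\le4\Psi/\beta+(\zeta/2+14\varepsilon)D+D_{(1-\zeta,1-\varepsilon/2]}.\tag{11}$$

*Step 5: linearization.* Let $h=h_1+4h_2/\beta$. Then $h(x)\le CS_x$ for every path, with $C$ depending only on $\zeta$, since $\varepsilon$ ranges over a fixed finite set. By (6), (9) and (11), every random path with mean $p$ satisfies

$$\mathbb Eh\ge D_{[\zeta,1-\zeta]}-S-(\zeta/2+120\xi/\beta)D\ge D_{[\zeta,1-\zeta]}-S-\zeta D .$$

By linear programming duality, the minimum of $\mathbb Eh$ over such random paths equals the maximum of $a(p)$ over minorants $a$ of $h$. The constraint matrix of the latter program has entries 0 and 1, and $|h|\le2^{\mathrm{poly}(L)}$. By Cramer's rule, we may bound its variables by $2^{\mathrm{poly}(L)}$ without changing its value.

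Separation for this program amounts to minimizing $h-a$ over paths. Each term of $h-a$ depends either on one arc and whether it is marked, or on the two ends of a gap. It can therefore be minimized by dynamic programming, the state being the current vertex and the head of the last marked arc. The ellipsoid method [8] thus finds an optimal $a$ in polynomial time. By (3), the function $a^1(x)=u^Tx-(c^x)^Tp+a(x)/C$ has the required properties. □

### 5.3 When flow values are small

Here we improve the upper bound (2). A path that raises the costs along its best competitor deserves credit for doing so. We define such a credit in a form that can be optimized for all focal sets simultaneously.

Arrange the positions $1,\dots,N$ in a complete binary search tree. Let $e$ be the arc of a path $y$ in layer $i$. Its *ancestors* are the vertices of $y$ at positions $i$ and $i+1$ and at all positions above these in the tree. These positions lie on a single branch.

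A function on $\mathcal X$ is *tree-additive* if it is a sum, over $e\in y$, of polynomial-time computable terms that depend only on $e$ and its ancestors. Affine functions are tree-additive, and so are weighted sums of tree-additive functions. Such a function can be minimized with $n^{O(\log n)}$ evaluations of its terms: try every vertex at the root position and solve the two halves recursively and independently, remembering the vertices already chosen.

**Proposition 4.** *Let $\lambda=10^{-4}$. In time $n^{O(\log n)}$ times a polynomial, one can compute a path $y$ and a minorant $a^2$ of $\overline R$ with*

$$\overline R(y)\le a^2(p)+(1-\lambda)\overline D+\overline D_{\ge\lambda}+2\overline S .$$

*Proof.* For each box we construct a tree-additive function $\Phi$ and an affine function $b$ such that

$$R\le\Phi\le R+b\ \text{ on }\mathcal X,\qquad b(p)\le(1-\lambda)D+D_{\ge\lambda}+2S.\tag{12}$$

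This suffices. If $y$ minimizes $\overline\Phi$, then $\overline R(y)\le\overline R(x)+\overline b(x)$ for every path $x$, so we can take $a^2=\overline R(y)-\overline b$.

Call $e$ *light* if $p_e<\lambda$. Let $c^0$ equal $l$ on light arcs and $c^p$ elsewhere. Let $z$ be a shortest path under $c^0$, and put $v=val(p)-(c^0)^Tz$. If $v\le(1-\lambda)D$, take

$$\Phi(x)=u^Tx-(c^0)^Tz+\sum_{p_e\ge\lambda}w_ep_e(1-x_e),\qquad b=\Phi-a^0.$$

Then $\Phi\ge R$ as in (2), and $b(p)=v+D_{\ge\lambda}$, so (12) holds. From now on assume $v>(1-\lambda)D$.

*Step 1: confining the uncertainty to $z$.* Let $Z$ be the set of light arcs of $z$, and let $W=\sum_{e\in Z}w_ep_e$. Then

$$(1-\lambda)D<v\le W\le D/(1-\lambda).$$

In particular, $Z$ contributes at least $(1-\lambda)W\ge(1-2\lambda)D$ to $D$. Shrink the box by fixing every cost outside $Z$ at $c^p_e$, and let $R'$ be the new maximum regret. For every path $x$,

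$$R'(x)\le R(x)\le R'(x)+\Delta(x),\qquad\Delta(x):=\sum_{e\notin Z}w_e\big(x_e(1-p_e)+(1-x_e)p_e\big),$$

and $\Delta(p)\le4\lambda D$.

In the rest of the proof, $l,u,w$ and $val$ refer to the smaller box, while $D$ and $\Delta$ keep their meaning. The scenario $c^p$, and hence $S$, is unchanged. The path $z$ is shortest under $l$, and we normalize at $l$. Now $l\ge0$, $l(z)=0$, and $w$ is supported on $Z$. Moreover $val(p)=v$, $w^Tp=W$ and $val(x)\le w^Tx$.

*Step 2: admissible vectors.* A *detour* is a path with at least one arc that has only its two ends in common with $z$. Its *span* is the set of arcs of $z$ between these ends. A vector $\sigma$ with $0\le\sigma\le w$ is *admissible* if $\sigma(\mathrm{span}\,\kappa)\le l(\kappa)$ for every detour $\kappa$, that is, if $z$ is shortest under $l+\sigma$.

Equivalently, $\sigma$ consists of the increments along $z$ of a vertex potential whose increments lie in $[0,w_e]$ on $z$ and are at most $l_e$ elsewhere. We can therefore optimize over admissible vectors in polynomial time. For a subpath $I$ of $z$, let $\omega(I)$ be the maximum of $\sigma(I)$ over admissible $\sigma$. We need two facts.

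(a) *For each $q\in\mathcal P$, some admissible $\sigma\le w\circ q$ has $\sigma(z)\ge2\,val(q)-w^Tq$.*

Put $f=w\circ q$, and maximize $\sigma(z)$ over admissible $\sigma\le f$. The constraints form an interval matrix, which is totally unimodular. By duality, the maximum equals

$$\sum_{\kappa\in\mathcal K}l(\kappa)+f(z)-f\Big(\bigcup_{\kappa\in\mathcal K}\mathrm{span}\,\kappa\Big)$$

for some family $\mathcal K$ of detours. We may assume that no span is covered by the others. Then $\mathcal K$ splits into two subfamilies, each with disjoint spans. Each subfamily defines an $s$–$t$ path, and so gives $val(q)\le f(z)-\sum(f(\mathrm{span}\,\kappa)-l(\kappa))$. Adding these two inequalities proves (a).

(b) *For each vertex $o$ of $z$, there are admissible $\sigma^-_o$ and $\sigma^+_o$ such that $\sigma^-_o(I)=\omega(I)$ for all subpaths $I$ ending at $o$, and $\sigma^+_o(I)=\omega(I)$ for all subpaths $I$ starting at $o$.*

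Indeed, the potentials above that vanish at $o$ are closed under pointwise minimum and maximum. Take the minimum, respectively the maximum, of optimal potentials for the individual subpaths.

Let $\tau$ be the vector given by (a) for $q=p$, and let $T$ be the distance from $s$ under $l+\tau$. The increments of $T$ along $z$ are $\tau$. Put $\tilde c_e=l_e+\tau_e-T(\mathrm{head}\,e)+T(\mathrm{tail}\,e)\ge0$. Every detour satisfies

$$l(\kappa)=\tau(\mathrm{span}\,\kappa)+\tilde c(\kappa).\tag{13}$$

Since $l+\tau\le c^p$ and $(c^p)^Tp=v+S$, we have

$$\tilde c^Tp\le S+W-v\le S+3\lambda D,\qquad u^Tp\le v+S+W\le S+3D.\tag{14}$$

*Step 3: cells.* Cut $z$ into *blocks* from left to right, each time taking the shortest initial segment $B$ of what remains with $\omega(B)<120\,\tau(B)$. The last arc of $B$ is a *separator*, and the rest of $B$ is a *cell*. If no such segment exists, the remainder of $z$ is a final block and is itself a cell. Ignore cells without arcs. Distinct cells have no common vertex, and every cell satisfies $120\,\tau(I)\le\omega(I)$.

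Let $\mathrm{sep}(x)=\sum\omega(\{e\})x_e$, summing over the separators. Only light arcs contribute, so

$$\mathrm{sep}(p)\le120\lambda\,\tau(z)\le120\lambda W.\tag{15}$$

Cells can be treated independently, at the price of a constant factor:

(c) *If $\sigma_I$ is admissible and supported on $I$ for each cell $I$, then $\frac1{122}\sum_I\sigma_I$ is admissible.*

Indeed, the first and last blocks meeting the span of a detour $\kappa$ contribute at most $l(\kappa)$ each. The blocks between them contribute at most $120\,\tau(\mathrm{span}\,\kappa)\le120\,l(\kappa)$ in total.

*Step 4: the credit.* A detour with span contained in a cell $I$ is *short* if $l(\kappa)\le\omega(I)/60$, and *long* otherwise. By (13), a long detour has $\tilde c(\kappa)\ge\omega(I)/120$. A vertex is *anchored* to $I$ if it lies on $I$ or on a short detour of $I$.

Let $x$ be a path and let $e\in x\cap I$ be an arc. Let $o$ be the highest ancestor of $e$ anchored to $I$. It exists because both ends of $e$ are anchored. Let $o'$ be the vertex of $I$ at the same position as $o$. The *credit* of $e$ is its coordinate in $\sigma^-_{o'}$ if $e$ precedes $o'$, and its coordinate in $\sigma^+_{o'}$ otherwise. Let $\mathrm{cr}_I(x)$ be the total credit in $I$. The function $\mathrm{cr}=\sum_I\mathrm{cr}_I$ is tree-additive.

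Suppose that no long detour of $x$ lies between two arcs of $x\cap I$. Then all vertices of $x$ between them are anchored. The highest of these vertices in the tree is an ancestor of both arcs, so the two arcs have the same $o$.

Thus, if $x$ has $j$ long detours in $I$, its arcs in $I$ form at most $j+1$ groups with a common $o$. Write $\tilde c_I(x)$ for the $\tilde c$-cost of $x$ in the layers of $I$. Then $j\,\omega(I)\le120\,\tilde c_I(x)$.

The credits of one group on one side of its $o'$ form an admissible vector, of total at most $\omega(I)$. Let $\sigma_I$ be such a vector with the largest total, or zero if there is none. Then

$$\mathrm{cr}_I(x)\le2\sigma_I(I)+2j\,\omega(I)\le2\sigma_I(I)+240\,\tilde c_I(x).$$

By (c), the vector $\sigma=\frac1{122}\sum_I\sigma_I$ is admissible. It is supported on $x$, so $c^x\ge l+\sigma$ and $val(x)\ge\sigma(z)$. Therefore

$$\Phi(x):=u^Tx-\frac{\mathrm{cr}(x)-240\,\tilde c^Tx}{244}+\Delta(x)\ \ge\ R'(x)+\Delta(x)\ \ge\ R(x).$$

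*Step 5: the credit is large enough.* Now let $\sigma$ be given by (a) for $q=x$. We claim that every cell $I$ containing an arc of $x$ satisfies

$$\sigma(I)\le\mathrm{cr}_I(x)+\omega(I)/20+120\,\tilde c_I(x).\tag{16}$$

If $x$ has a long detour in $I$, this follows from $\sigma(I)\le\omega(I)\le120\,\tilde c_I(x)$. Otherwise, all arcs of $x\cap I$ have the same $o$. Suppose that some of them precede $o'$, and let $J$ be the subpath of $z$ from the tail of the first one to $o'$. Then

$$\sigma(J)\le\omega(J)=\sigma^-_{o'}(J\cap x)+\sigma^-_{o'}(J\setminus x),$$

and the first term on the right is the credit earned before $o'$.

The arcs of $J\setminus x$ are covered by the spans of the detours of $x$ within the layers of $J$, and by one more span if $o\ne o'$. In that case, let $o_1$ be the last vertex of $x$ on $z$ before $o$, and let $\kappa_0$ be a short detour through $o$. The extra detour $\kappa$ follows $x$ from $o_1$ to $o$ and then follows $\kappa_0$ to its end. As $T$ is nondecreasing along $z$, the difference $T(o)-T(o')$ is at most the $l$-cost of $\kappa_0$ before $o$. Hence

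$$l(\kappa)\le\tilde c(x[o_1,o])+T(o')-T(o_1)+\omega(I)/60 .$$

By admissibility and (13), $\sigma^-_{o'}(J\setminus x)$ is at most $\tau(J)+\omega(I)/60$ plus the $\tilde c$-cost of $x$ in the layers of $J$. The symmetric argument applies after $o'$. Since $\sigma$ is supported on $x$, we obtain $\sigma(I)\le\mathrm{cr}_I(x)+\tau(I)+\omega(I)/30+\tilde c_I(x)$, which implies (16).

For such a cell, $\omega(I)$ is at most $w(x\cap I)$ plus the $l$-cost of the detours of $x$ whose spans meet $I$. Each of these detours has an end on $I$, because $x$ has an arc in $I$. A detour is thus counted for at most two cells, and the sum of $\omega(I)$ over these cells is at most $2u^Tx$. Summing (16) and adding the separators gives

$$2\,val(x)-w^Tx\le\sigma(z)\le\mathrm{cr}(x)+\mathrm{sep}(x)+u^Tx/10+120\,\tilde c^Tx .$$

Substitute this into $\Phi$, and use $val(x)\le w^Tx$ and $R'\le R$. We get $\Phi\le R+b$ with

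$$b(x)=\frac{243\,w^Tx+\mathrm{sep}(x)+u^Tx/10+360\,\tilde c^Tx}{244}+\Delta(x).$$

Finally, (14), (15) and $W\le(1+2\lambda)D$ give

$$b(p)\le\Big(\frac{243.3}{244}+11\lambda\Big)D+2S\le(1-\lambda)D+2S .$$

This proves (12). □

### 5.4 Combining the three cases

*Proof (of Theorem 2).* Let $\zeta=\lambda/26$, let $C$ be the constant of Proposition 3, and put $\delta_0=\lambda/(2C+10)$ and $\delta=\delta_0/2$.

Given $p\in\mathcal P$, compute the three paths provided by (2), Proposition 2 and Proposition 4, and let $y$ be the best. Among the minorants $\overline{a^0}$, $\overline{a^1}$ and $a^2$ of $\overline R$, let $a$ have the largest value $\Lambda=a(p)$. Note that $\overline D\le\overline R(p)\le\Lambda$. We claim that

$$\overline R(y)\le(2-\delta_0)\,a(p).\tag{17}$$

Suppose not. Then (2) gives $\overline D\ge(1-\delta_0)\Lambda$, and so $\overline S\le\delta_0\Lambda$. Propositions 2 and 3 give

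$$\overline D_{>1-\zeta}\le(12\zeta+\delta_0)\Lambda,\qquad\overline D_{[\zeta,1-\zeta]}\le\big(\zeta+(C+1)\delta_0\big)\Lambda .$$

The sum of these two quantities bounds $\overline D_{\ge\lambda}$. Proposition 4 now yields

$$\overline R(y)\le\big(2-\lambda+13\zeta+(C+4)\delta_0\big)\Lambda=(2-\delta_0)\Lambda,$$

a contradiction. This proves (17).

It remains to find a suitable $p$. If $OPT=0$, the midpoint path of [15] is optimal. Otherwise $OPT\ge2^{-\mathrm{poly}(L)}$. The coefficients of all our minorants are bounded by $2^{\mathrm{poly}(L)}$ independently of $p$. This follows from Proposition 3 for $a^1$, and from the explicit formulas for $a^0$ and $a^2$. We can therefore fix $\eta=2^{-\mathrm{poly}(L)}$ such that moving a point by at most $\eta$ in the maximum norm changes any of these minorants by less than $\delta_0\,OPT/8$.

Let $\mathcal B$ be the cube of radius $\eta$ around an optimal path $x^*$. We run the central-cut ellipsoid method [8, Theorem 3.2.1] with this unknown cube as its target. If every query point is separated from $\mathcal B$, the method encloses $\mathcal B$ in an ellipsoid of smaller volume than $\mathcal B$ within $\mathrm{poly}(L)$ queries of polynomial encoding length. Since this is impossible, some query must fail to be separated.

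We answer a query $p'$ as follows. If its distance from $\mathcal P$ in the maximum norm exceeds $\eta$, linear programming separates it from the $\eta$-neighborhood of $\mathcal P$, and hence from $\mathcal B$. Otherwise, we find $p\in\mathcal P$ within distance $\eta$ of $p'$ and compute $y$ and $a$ as in (17). We record $y$ and return the cut $a(x)\le a(p')$. If $a$ is constant, we stop.

Whenever $\overline R(y)>(2-\delta)OPT$, inequality (17) gives

$$a(p)>(1+\delta_0/4)\,OPT\ge a(x^*)+\delta_0\,OPT/4 .$$

In this case $a$ is not constant, and the cut separates $p'$ from $\mathcal B$. Consequently, some path recorded within the prescribed number of queries satisfies $\overline R(y)\le(2-\delta)OPT$. We return the best of the recorded paths and the midpoint path. Each query takes time $n^{O(\log n)}\mathrm{poly}(L)$. □

*Remark 1.* The only superpolynomial step is the minimization of $\overline\Phi$. The number of focal sets affects the cost of evaluating each term of $\overline\Phi$, but not the number of states of the recursion. The running time is therefore polynomial in $K$.

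## 6 Conclusion

For shortest paths in acyclic networks with arbitrarily many box focal sets, we have shown that the generalized minimax regret can be approximated within a constant below 2 in quasi-polynomial time, and that constant ratios below $3/2$ are NP-hard to achieve. The exact threshold remains open. Our value of $\delta$ is extremely small, mainly because of the choice of scale in Proposition 3. It also remains open whether a ratio below 2 can be achieved for an unbounded number of focal sets in polynomial time, or in networks with directed cycles.

## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**(3), 501–555 (1998)
2. Averbakh, I., Lebedev, V.: Interval data minmax regret network optimization problems. Discrete Appl. Math. **138**, 289–301 (2004)
3. Carlson, C., Makarychev, Y., Mosenzon, R.: Hardness of approximation for shortest path with vector costs. In: SODA. pp. 3905–3935 (2026)
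4. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: SODA. pp. 106–115 (2000)
5. Chassein, A., Goerigk, M.: Compromise solutions for robust combinatorial optimization with variable-sized uncertainty. arXiv:1610.05127 (2016)
6. Chekuri, C., Pál, M.: A recursive greedy algorithm for walks in directed graphs. In: FOCS. pp. 245–253 (2005)
7. Conde, E.: A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. Oper. Res. Lett. **38**(4), 326–327 (2010)
8. Grötschel, M., Lovász, L., Schrijver, A.: Geometric algorithms and combinatorial optimization. Springer (1993)
9. Kasperski, A., Zieliński, P.: An approximation algorithm for interval data minmax regret combinatorial optimization problems. Inf. Process. Lett. **97**, 177–180 (2006)
10. Kasperski, A., Zieliński, P.: On the approximability of minmax (regret) network optimization problems. arXiv:0804.0396 (2008)
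11. Kasperski, A., Zieliński, P.: Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935 (2026)
12. Lund, C., Yannakakis, M.: On the hardness of approximating minimization problems. J. ACM **41**(5), 960–981 (1994)
13. Mastin, A., Jaillet, P., Chin, S.: Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043 (2014)
14. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**(3), 763–803 (1998)
15. Vu, T.A., Afifi, S., Lefèvre, É., Pichon, F.: Optimization under severe uncertainty: a generalized minimax regret approach for problems with linear objectives. In: Belief Functions: Theory and Applications (BELIEF 2024). Springer (2024)
16. Yager, R.R.: Decision making using minimization of regret. Int. J. Approx. Reason. **36**(2), 109–128 (2004)
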